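# Derivatives of composite schemes for variational inequalities over equilibrium problems and variational inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Omega\ne\emptyset$ be the set of common solutions of a monotone equilibrium problem and a monotone variational inclusion in a separable Hilbert space, and let $\tilde x=\tilde x(\gamma)\in\Omega$ solve

$$\langle (F-\gamma f)\tilde x,\,x-\tilde x\rangle\ge 0,\quad\forall x\in\Omega. \tag{A}$$

Here $F$ is bounded, self-adjoint and $\rho$-strongly positive, $f$ is a continuously differentiable $\tau$-contraction, and $\gamma$ ranges over a compact subinterval of $(0,\rho/\tau)$. Under the usual step size conditions, the implicit and explicit composite schemes of Yao, Kang, Cho and Liou converge to $\tilde x(\gamma)$.

We ask whether their derivatives with respect to $\gamma$ converge to $\tilde x'$ in $L^2$. The answer is governed by the curvature integral

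$$\mathcal K=\int\langle \tilde x',\nu'\rangle\,d\gamma,\qquad \nu=-(F-\gamma f)\tilde x. \tag{B}$$

For either scheme, the derivatives converge for all admissible pairs of problems with common solution set $\Omega$ if and only if $\mathcal K=0$. This covers every polyhedric $\Omega$, without smoothness, error bounds or constraint qualifications for the two problems. In general, the worst asymptotic squared error lies between two explicit multiples of $\mathcal K$. In $\mathbb R^3$, convergence can hold for each of two projections and fail for their composite.

**MSC:** 47J25; 47H09; 49J40; 90C31

**Keywords:** variational inequality; composite scheme; iterative differentiation; curvature; polyhedric set

## 1 Introduction

A variational inequality often contains parameters that have to be tuned, and one then needs the derivative of its solution. A common way to estimate this derivative is to differentiate the scheme that computes the solution. For problem (A), Yao, Kang, Cho and Liou [1] introduced the *implicit scheme*

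$$x_t=[I-t(F-\gamma f)]Tx_t \tag{1.1}$$

and the *explicit scheme*

$$x_{n+1}=[I-\alpha_n(F-\gamma f)]Tx_n, \tag{1.2}$$

where $T=J_{R,\lambda}(I-\lambda A)S_\mu(I-\mu B)$ performs one step for each of the two constraints. Related viscosity and steepest descent methods are studied in [2–4].

The limit of these schemes depends on the two constraints only through their common solution set $\Omega$. We ask whether this remains true to first order.

*For which $\Omega$, $F$ and $f$ do the derivatives of (1.1) and (1.2) converge to the derivative of the solution, whichever equilibrium problem and inclusion are used to describe $\Omega$?*

Differentiation of iterative processes has been studied in [5–8]. Bolte, Pauwels and Vaiter [7] allow nonsmooth mappings, and Mehmood and Ochs [8] allow updates that vary with $n$. Both require a contraction factor that stays away from $1$, at least near the limit. In (1.1) and (1.2) the factor tends to $1$, and $T$ may have a continuum of fixed points. Schechtman [9] treats limits of Jacobians without contraction, but only for families definable in an o-minimal structure. We know of no earlier answer for arbitrary constraint data.

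We allow any finite-dimensional parameter in $F-\gamma f$, subject to Conditions 3.2 and 3.3 below. The constraints themselves do not depend on the parameter. If $\eta$ and $L$ are the strong monotonicity and Lipschitz constants in Condition 3.2, we prove

$$\frac{\mathcal K}{L}\ \le\ \sup_{\text{descriptions of }\Omega}\ \limsup_{n\to\infty}\|Dx_n-D\tilde x\|_{L^2}^2\ \le\ \frac{\mathcal K}{\eta}, \tag{1.3}$$

and the same for $x_t$. The lower bound already holds with $C^\infty$ data. The bounds coincide when $F=\rho I$ and $f$ is constant in $x$. We also show that intersecting two constraints without curvature can destroy convergence in dimension three, but not in dimension two.

Our method combines weak convergence with an energy inequality, which is a classical device. For the implicit scheme it is close to Visintin's extreme point theorem [10], and Krejčí [11] uses a similar orthogonality relation for hysteresis operators. The lower bound uses polyhedral approximation and Baire category, in the spirit of Zamfirescu [12].

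## 2 Preliminaries

Throughout, $H$ is a separable real Hilbert space. For a nonempty closed convex set $C$, we write $P_C$ for the projection and $N_C$ for the normal cone.

By *admissible data* we mean the constraint data of [1]:

- a bifunction $\Theta$ and a lower semicontinuous convex function $\varphi$ satisfying the standard conditions (H1)–(H5) of [1];
- a maximal monotone mapping $R$;
- mappings $A,B:H\to H$ that are $\alpha$- and $\beta$-inverse strongly monotone, respectively;
- constants $0<\lambda<2\alpha$ and $0<\mu<2\beta$.

The two solution sets are

$$EP=\{x:\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\ \forall y\in H\},\qquad I(A,R)=\{x:0\in Ax+Rx\},$$

and we require $\Omega=EP\cap I(A,R)\neq\emptyset$. Let $J_{R,\lambda}=(I+\lambda R)^{-1}$, and let $S_\mu x$ be the unique $z$ such that

$$\Theta(z,y)+\varphi(y)-\varphi(z)+\mu^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in H.$$

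The mappings $S_\mu(I-\mu B)$ and $J_{R,\lambda}(I-\lambda A)$ are averaged, with fixed point sets $EP$ and $I(A,R)$. Hence their composite $T$ is nonexpansive and $\operatorname{Fix}T=\Omega$ (see [13]). Our upper bounds use nothing else about the data. All our examples have $\Theta=0$ and $\varphi=0$, which is admissible and gives $S_\mu=I$.

**Lemma 2.1** [4] *Let $T:H\to H$ be nonexpansive with a fixed point, and let $g$ be a contraction. As $s\to0^+$, the solution of $z_s=sg(z_s)+(1-s)Tz_s$ converges strongly to the unique $z\in\operatorname{Fix}T$ with $\langle z-g(z),y-z\rangle\ge0$ for all $y\in \operatorname{Fix}T$. So does the sequence $z_{n+1}=s_ng(z_n)+(1-s_n)Tz_n$, provided that $s_n\in(0,1)$, $s_n\to0$, $\sum s_n=\infty$ and $s_n/s_{n+1}\to1$.*

**Lemma 2.2** [14] *If $a_n\ge0$, $s_n\in(0,1)$, $\sum s_n=\infty$ and $a_{n+1}\le(1-s_n)a_n+o(s_n)$, then $a_n\to0$.*

Lipschitz mappings from $\mathbb R^m$ to $H$ are differentiable almost everywhere. If $w:[0,1]\to H$ is Lipschitz and $x=P_Cw$, then the monotonicity of $N_C$ gives $\langle x',w'-x'\rangle\ge0$ a.e. We call $C$ *flat* if

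$$\langle x',w'-x'\rangle=0\quad\text{a.e., for every such } w. \tag{2.1}$$

Recall that $C$ is *polyhedric* if, for all $x\in C$ and $v\in N_C(x)$, the cone $\mathbb R_+(C-x)\cap v^\perp$ is dense in $K=\overline{\mathbb R_+(C-x)}\cap v^\perp$. In that case the directional derivative of $P_C$ at $x+v$ is $P_K$ [15, 16]. Examples are polyhedra, closed affine subspaces and the positive cones of $L^2$ and $H^1_0$.

**Lemma 2.3** *A nonempty closed convex set $C$ is flat in each of the following cases:*

(a) *$C$ is polyhedric.*

(b) *$C$ is defined by countably many continuous affine inequalities, and every normal vector at every point is a finite linear combination of gradients of inequalities active there.*

(c) *$\dim H\le2$ and $C=C_1\cap C_2$, where $C_1$ and $C_2$ are flat.*

*Proof* Let $w$ be a Lipschitz curve and $x=P_Cw$.

(a) At almost every point, $x'=P_Kw'$ for a closed convex cone $K$, and $P_Kw'\perp w'-P_Kw'$.

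(b) For a finite set $J$ of inequalities, let $N_J$ be the span of their gradients. Let $E_J$ be the set of $s$ such that they are all active at $x(s)$ and $w(s)-x(s)\in N_J$. These countably many sets cover $[0,1]$. At a nonisolated point of $E_J$ where $x$ and $w$ are differentiable, we have $x'\perp N_J$ and $w'-x'\in N_J$. This gives (2.1).

(c) If $\dim H\le1$ or $C$ has empty interior, then $C$ is a polyhedron. Otherwise $N_C(z)$ is a ray at every boundary point $z$, apart from countably many corners. Such a point $z$ is on the boundary of some $C_i$, and so $N_{C_i}(z)=N_C(z)$. Thus $[0,1]$ is covered by the two sets $\{s:x(s)=P_{C_i}w(s)\}$ and by countably many sets on which $x$ is constant. On the former, $x'=(P_{C_i}w)'$ a.e. On the latter, $x'=0$ a.e. □

Now fix a compact box $U\subset\mathbb R^m$ with nonempty interior. For a Lipschitz mapping $u:U\to H$, put $Du=(\partial_1u,\dots,\partial_mu)$. The inner product and norm of $L^2(U;H^m)$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|_2$.

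We write $u_k\rightrightarrows u$ if the $u_k$ have a common Lipschitz constant and converge to $u$ pointwise in norm. The convergence is then uniform, and integration by parts shows that

$$Du_k\rightharpoonup Du\quad\text{weakly in }L^2(U;H^m). \tag{2.2}$$

Let $\Phi:H\times U\to H$ be Lipschitz on bounded sets, and put $\Phi[u](p)=\Phi(u(p),p)$. We call $\Phi$ *regular* if, for every Lipschitz $u$ and every coordinate vector $e_i$, the limit

$$\lim_{y\to u(p),\ h\downarrow0}\frac{\Phi(y+h\,\partial_iu(p),\,p+he_i)-\Phi(y,p)}{h} \tag{2.3}$$

exists for almost every $p$. This is a variant of the arcwise essential smoothness of [17]. It holds whenever $\Phi$ is continuously differentiable.

**Lemma 2.4** *Let $\Phi$ be regular, let each $\Phi(\cdot,p)$ be $L$-Lipschitz, and let $u_k\rightrightarrows u$. Then*

$$\|D\Phi[u_k]-D\Phi[u]\|_2\le L\|Du_k-Du\|_2+o(1). \tag{2.4}$$

*If each $\Phi(\cdot,p)$ is also $\eta$-strongly monotone, then the energy $\mathcal E(u)=-(Du,D\Phi[u])$ satisfies*

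$$\eta\|Du_k-Du\|_2^2-o(1)\le\mathcal E(u)-\mathcal E(u_k)\le L\|Du_k-Du\|_2^2+o(1). \tag{2.5}$$

*Proof* Fix $i$ and an interior point $p$ at which (2.3) exists and all of $u$, $u_k$, $\Phi[u]$, $\Phi[u_k]$ are differentiable. Put

$$v=\partial_iu(p),\qquad v_k=\partial_iu_k(p),\qquad d_k=\partial_i\Phi[u_k](p)-\partial_i\Phi[u](p),$$

and

$$q_k(h)=\frac{\Phi(u_k(p)+hv_k,\,p+he_i)-\Phi(u_k(p)+hv,\,p+he_i)}{h}.$$

Taking $y=u(p)$ shows that the limit (2.3) is $\partial_i\Phi[u](p)$. The sum of $q_k(h)$ and the quotient in (2.3) at $y=u_k(p)$ tends to $\partial_i\Phi[u_k](p)$ as $h\downarrow0$. Since $u_k(p)\to u(p)$, it follows that

$$\lim_{k\to\infty}\limsup_{h\downarrow0}\|d_k-q_k(h)\|=0.$$

Now $\|q_k(h)\|\le L\|v_k-v\|$. Hence $(\|d_k\|-L\|v_k-v\|)^+\to0$ a.e., and dominated convergence gives (2.4).

In the strongly monotone case, $\langle q_k(h),v_k-v\rangle\ge\eta\|v_k-v\|^2$. The same argument gives

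$$\Delta_k:=(D\Phi[u_k]-D\Phi[u],\,Du_k-Du)\ge\eta\|Du_k-Du\|_2^2-o(1).$$

By (2.4), we also have $\Delta_k\le L\|Du_k-Du\|_2^2+o(1)$. Finally, $\Phi[u_k]\rightrightarrows\Phi[u]$. Expanding $\Delta_k$ and using (2.2) in the two mixed terms, we get $\Delta_k=\mathcal E(u)-\mathcal E(u_k)+o(1)$. □

## 3 Main results

We write $G(\cdot,p)$ for the operator of the variational inequality at the parameter $p\in U$. The following conditions are in force unless we say otherwise.

**Condition 3.1** The constraint data are admissible and independent of $p$.

**Condition 3.2** $G:H\times U\to H$ is Lipschitz on bounded sets. There are $L,\eta,t_0>0$ such that, for all $p$, the mapping $G(\cdot,p)$ is $L$-Lipschitz and $I-t_0G(\cdot,p)$ is $(1-\eta t_0)$-Lipschitz.

**Condition 3.3** $G$ is regular.

**Condition 3.4** $x_0\in H$ is fixed, $\alpha_n\in(0,t_0)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\alpha_{n+1}\to1$.

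By Condition 3.2, $G(\cdot,p)$ is $\eta$-strongly monotone, and $I-tG(\cdot,p)$ is $(1-\eta t)$-Lipschitz for $0<t\le t_0$.

The basic example is $G(x,\gamma)=Fx-\gamma f(x)$ on $U=[\gamma_0,\gamma_1]\subset(0,\rho/\tau)$, where $F\ge\rho I$ is bounded and self-adjoint and $f$ is a $\tau$-contraction. Condition 3.2 holds with

$$t_0=1/\|F\|,\qquad\eta=\rho-\gamma_1\tau,\qquad L=\|F\|+\gamma_1\tau.$$

Condition 3.3 holds if $f$ is continuously differentiable. It also holds if $\dim H<\infty$ and $f$ is semialgebraic. Indeed, at almost every point of a Lipschitz curve, all Clarke subgradients of a component of $f$ then have the same inner product with the tangent vector [18], so the upper and lower Clarke derivatives in that direction agree. The same observations apply to $G(x,p)=(F-\gamma f)x-w(p)$, with $\gamma$ fixed and $w$ Lipschitz.

Let $\tilde x(p)\in\Omega$ be the unique solution of

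$$\langle G(\tilde x,p),\,y-\tilde x\rangle\ge0,\quad\forall y\in\Omega. \tag{3.1}$$

We begin with the implicit scheme.

**Algorithm 3.5** Put $W_t(x,p)=Tx-tG(Tx,p)$. For $t\in(0,t_0)$, define $x_t(p)$ by

$$x_t(p)=W_t(x_t(p),p). \tag{3.2}$$

**Remark 3.6** The mapping $W_t(\cdot,p)$ is a contraction. Fix $z\in\Omega$. Since

$$\|W_t(x,p)-z\|\le(1-\eta t)\|x-z\|+t\|G(z,p)\|,$$

the closed ball about $z$ of radius $\max\{\|x_0-z\|,\ \eta^{-1}\max_p\|G(z,p)\|\}$ is invariant under $T$ and all $W_t(\cdot,p)$. Let $M$ be a Lipschitz constant of $G$ in $p$ on this ball. There we have

$$\|W_t(x,p)-W_t(y,q)\|\le(1-\eta t)\|x-y\|+tM|p-q|. \tag{3.3}$$

Thus $x_t$ is $M/\eta$-Lipschitz, and this constant is the same for all $T$ that fix $z$. Lemma 2.1, with $s=t/t_0$ and $g=W_{t_0}(\cdot,p)$, now gives $x_t\rightrightarrows\tilde x$. In particular, $\tilde x$ is $M/\eta$-Lipschitz.

From now on $\mathcal E(u)=-(Du,DG[u])$. Put $\nu=-G[\tilde x]$, so that $\nu(p)\in N_\Omega(\tilde x(p))$, and define the *curvature integral*

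$$\mathcal K=\mathcal E(\tilde x)=\int_U\sum_{i=1}^m\langle\partial_i\tilde x,\partial_i\nu\rangle\,dp. \tag{3.4}$$

It depends only on $\Omega$ and $G$. Since $\tilde x=P_\Omega(\tilde x+\nu)$, Fubini's theorem shows that $\mathcal K\ge0$, and that $\mathcal K=0$ if $\Omega$ is flat. Where $\tilde x$ moves on a smooth part of the boundary, the $i$th term is $\|\nu\|$ times the second fundamental form in the direction $\partial_i\tilde x$.

**Theorem 3.7** *Under Conditions 3.1–3.3, the net (3.2) satisfies*

$$\limsup_{t\to0^+}\|Dx_t-D\tilde x\|_2^2\le\mathcal K/\eta.$$

*Proof* Let $t\to0^+$ along an arbitrary sequence, and put $y_t=Tx_t$. Then $y_t\rightrightarrows\tilde x$, and $\|Dy_t\|_2\le\|Dx_t\|_2$ because $T$ is nonexpansive. Differentiating $x_t=y_t-tG[y_t]$ gives

$$\|Dx_t\|_2^2=\|Dy_t\|_2^2+2t\,\mathcal E(y_t)+O(t^2).$$

Hence $\liminf\mathcal E(y_t)\ge0$. By (2.5),

$$\eta\|Dy_t-D\tilde x\|_2^2\le\mathcal K-\mathcal E(y_t)+o(1)\le\mathcal K+o(1).$$

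Since $\|Dx_t-Dy_t\|_2=O(t)$, the result follows. □

We turn to the explicit scheme. Here the energy has no evident sign at an individual step, and we control it through a recursion.

**Algorithm 3.8** Starting from $x_0(p)=x_0$, define

$$x_{n+1}(p)=W_{\alpha_n}(x_n(p),p),\quad n\ge0. \tag{3.5}$$

**Theorem 3.9** *Under Conditions 3.1–3.4, the sequence (3.5) satisfies*

$$\limsup_{n\to\infty}\|Dx_n-D\tilde x\|_2^2\le\mathcal K/\eta.$$

*Proof* By (3.3) and induction, every $x_n$ is $M/\eta$-Lipschitz. Lemma 2.1 gives $x_n\rightrightarrows\tilde x$, and so $y_n:=Tx_n\rightrightarrows\tilde x$. From $x_{n+1}=y_n-\alpha_nG[y_n]$ and $\|Dy_n\|_2\le\|Dx_n\|_2$, we obtain

$$\|Dx_{n+1}\|_2^2\le\|Dx_n\|_2^2+2\alpha_n\mathcal E(y_n)+O(\alpha_n^2). \tag{3.6}$$

Put $b_n=\|Dx_n\|_2^2-\|D\tilde x\|_2^2$. By (2.2),

$$b_n=\|Dx_n-D\tilde x\|_2^2+o(1). \tag{3.7}$$

Since $\|Dy_n-Dx_{n+1}\|_2=O(\alpha_n)$, it follows from (2.5) and (3.7) that

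$$\mathcal E(y_n)\le\mathcal K-\eta b_{n+1}+o(1).$$

Inserting this into (3.6) gives

$$(1+2\eta\alpha_n)(b_{n+1}-\mathcal K/\eta)\le b_n-\mathcal K/\eta+o(\alpha_n).$$

Apply Lemma 2.2 with $a_n=(b_n-\mathcal K/\eta)^+$ and $s_n=2\eta\alpha_n/(1+2\eta\alpha_n)$. We get $\limsup b_n\le\mathcal K/\eta$, and (3.7) finishes the proof. □

Our next aim is to find data for which

$$\limsup_{t\to0^+}\|Dx_t-D\tilde x\|_2^2\ge\frac{\mathcal K}{L}\qquad\text{and}\qquad\limsup_{n\to\infty}\|Dx_n-D\tilde x\|_2^2\ge\frac{\mathcal K}{L}. \tag{3.8}$$

Let $\mathcal W=\prod_{j\ge1}[0,2^{-j}]$, which is complete in the $\ell^1$ metric. Let $\mathcal W_N$ consist of the $c\in\mathcal W$ with $c_j>0$ exactly for $j\le N$, and let $\mathcal W_\infty$ consist of those with $c_j>0$ for all $j$.

**Lemma 3.10** *Let $\Omega_1\supset\Omega_2\supset\cdots$ be flat sets with intersection $\Omega\neq\emptyset$. For $c\in\mathcal W$, let $T^c$ be the composite mapping of some admissible data. Assume:*

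(i) *$\operatorname{Fix}T^c$ always contains $\Omega$, equals $\Omega_N$ for $c\in\mathcal W_N$, and equals $\Omega$ for $c\in\mathcal W_\infty$.*

(ii) *If $c^k\to c$, then $T^{c^k}\to T^c$ pointwise, and whenever $u_k\rightrightarrows u$,*

$$\|D(T^{c^k}u_k)-D(T^cu)\|_2\le\|Du_k-Du\|_2+o(1).$$

*Then (3.8) holds with $T=T^c$ for some $c\in\mathcal W_\infty$.*

*Proof* We use a superscript $c$ for the schemes built from $T^c$. By (i) and (3.3), they all have a common Lipschitz constant in $p$.

First, let $\tilde x^N$ solve (3.1) over $\Omega_N$. Then $\tilde x^N(p)$ is the fixed point of $P_{\Omega_N}(I-t_0G(\cdot,p))$, and so, at each $p$,

$$\eta t_0\|\tilde x^N-\tilde x\|\le\|(P_{\Omega_N}-P_\Omega)(\tilde x+t_0\nu)\|.$$

Projections onto decreasing closed convex sets converge pointwise to the projection onto their nonempty intersection [13]. Hence $\tilde x^N\rightrightarrows\tilde x$. Flatness gives $\mathcal E(\tilde x^N)=0$, and (2.5) yields

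$$\liminf_{N\to\infty}\|D\tilde x^N-D\tilde x\|_2^2\ge\mathcal K/L. \tag{3.9}$$

Second, we show that $Dx_n^c$ and $Dx_t^c$ depend continuously on $c$ in $L^2$, for fixed $n$ and $t$. Let $c^k\to c$ and $u_k\rightrightarrows u$. Then $W_t^{c^k}[u_k]\rightrightarrows W_t^c[u]$. By (ii) and (2.4) applied to $I-tG$,

$$\|DW_t^{c^k}[u_k]-DW_t^c[u]\|_2\le(1-\eta t)\|Du_k-Du\|_2+o(1). \tag{3.10}$$

Induction on $n$ proves the claim for $x_n^c$. For the implicit scheme, the contraction estimate gives

$$\eta t\|x_t^{c^k}(p)-x_t^c(p)\|\le\|(T^{c^k}-T^c)x_t^c(p)\|\to0.$$

We may therefore take $u_k=x_t^{c^k}$ and $u=x_t^c$ in (3.10), which gives $\eta t\|Dx_t^{c^k}-Dx_t^c\|_2\to0$.

Finally, let $O_k$ be the interior of the set of $c$ for which there are $n\ge k$ and $t<1/k$ with

$$\min\{\|Dx_n^c-D\tilde x\|_2^2,\ \|Dx_t^c-D\tilde x\|_2^2\}>\mathcal K/L-1/k.$$

For $c\in\mathcal W_N$, Theorems 3.7 and 3.9 show that $Dx_t^c$ and $Dx_n^c$ converge to $D\tilde x^N$, because $\Omega_N$ is flat. By (3.9) and the continuity just proved, $O_k$ contains $\mathcal W_N$ for all large $N$. Thus $O_k$ is open and dense. So is each set $\{c:c_j>0\}$. Baire's theorem gives a point of $\mathcal W_\infty\cap\bigcap_kO_k$, and this point satisfies (3.8). □

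**Theorem 3.11** *Let $\Omega\subset H$ be nonempty, closed and convex, and let $G$, $x_0$ and $\{\alpha_n\}$ satisfy Conditions 3.2–3.4. Then there are admissible data with common solution set $\Omega$ for which (3.8) holds. One can take $\Theta$, $\varphi$, $B$ and $R$ to be zero, $\lambda=\mu=1$, and $A$ to be the gradient of a $C^\infty$ convex function.*

*Proof* If $\Omega=H$, then $\mathcal K=0$ and we take $A=0$. Otherwise, by separability,

$$\Omega=\bigcap_{j\ge1}\{\ell_j\le0\},\qquad \ell_j(x)=\langle a_j,x\rangle-h_j,\quad\|a_j\|=1.$$

Let $\Omega_N$ be the polyhedron defined by the first $N$ inequalities. Put $\chi(r)=e^{-1/r}$ for $r>0$ and $\chi(r)=0$ for $r\le0$. All derivatives of $\chi$ are bounded, and $\chi$ and $\chi'$ take values in $[0,1]$. For $c\in\mathcal W$, define

$$A^cx=\sum_jc_j\,\chi(\ell_j(x))\,a_j.$$

This is the gradient of the $C^\infty$ convex function $\sum_jc_j\int_0^{\ell_j(x)}\chi(r)\,dr$, which is finite because $\ell_j(x)\le\operatorname{dist}(x,\Omega)$. Each mapping $\chi(\ell_j(\cdot))a_j$ is $1$-inverse strongly monotone. Since $\sum c_j\le1$, so is $A^c$. The data are therefore admissible, with $T^c=I-A^c$.

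For $z\in\Omega$, we have

$$\langle A^cx,x-z\rangle\ge\sum_jc_j\chi(\ell_j(x))\ell_j(x).$$

Hence $A^cx=0$ exactly when $\ell_j(x)\le0$ for all $j$ with $c_j>0$. This proves (i) of Lemma 3.10.

The supremum norm and the Lipschitz constant of $T^{c^k}-T^c$ are at most $\|c^k-c\|_{\ell^1}$. Since $T^c$ is smooth and nonexpansive, (ii) follows from (2.4). Lemma 3.10 now applies. □

Theorems 3.7, 3.9 and 3.11 prove (1.3), and they answer the question in the introduction. We say that a scheme is *consistent* if its derivatives converge to $D\tilde x$ in $L^2$. The derivatives are uniformly bounded, so they then converge in $L^q$ for every $q<\infty$.

**Corollary 3.12** *Under Conditions 3.1–3.4, the following statements hold for each of the two schemes.*

(a) *Given $\Omega$ and $G$, the scheme is consistent for all data with common solution set $\Omega$ if and only if $\mathcal K=0$.*

(b) *Given $\Omega$, it is consistent for all such data and all $U$ and $G$ if and only if $\Omega$ is flat.*

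(c) *Let $H=\mathbb R^d$ and $G(x,p)=(F-\gamma f)x-p$. The scheme is consistent for all such data on every box $U\subset\mathbb R^d$ if and only if*

$$(DP_\Omega)^2=DP_\Omega\quad\text{a.e. in }\mathbb R^d. \tag{3.11}$$

*Proof* Part (a) follows from the three theorems.

For (b), we know that flatness implies $\mathcal K=0$. If a curve $w$ violates (2.1), take $G(x,p)=\rho(x-w(p))$ on $[0,1]$. Then $\tilde x=P_\Omega w$ and $\mathcal K=\rho\int\langle\tilde x',w'-\tilde x'\rangle>0$.

For (c), the mapping $w=\tilde x+\nu$ is a Lipschitz bijection of $\mathbb R^d$, with Lipschitz inverse

$$z\mapsto(F-\gamma f)P_\Omega z+z-P_\Omega z.$$

Thus $Dw$ is invertible a.e., and $w$ and $w^{-1}$ preserve null sets. Since $P_\Omega$ is a nonexpansive gradient of a convex function, $Q=DP_\Omega(w)$ is symmetric with $0\le Q\le I$ a.e. The chain rule gives $D\tilde x=Q\,Dw$ and $D\nu=(I-Q)Dw$. The integrand in (3.4) is therefore $\operatorname{tr}(Dw^{\mathsf T}(Q-Q^2)Dw)$, which vanishes exactly when $Q^2=Q$. □

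**Remark 3.13** Criterion (3.11) does not involve $F$, $f$ or $\gamma$. It fails for the unit ball when $d\ge2$, since $DP_\Omega(z)$ has the eigenvalue $1/\|z\|$ outside the ball.

It holds, however, for a dense $G_\delta$ set of convex bodies in the Hausdorff metric. Indeed, the nonnegative functional $\Omega\mapsto\int_U\operatorname{tr}DP_\Omega-\|DP_\Omega\|_2^2$ is upper semicontinuous by (2.2) and vanishes on polytopes, and countably many boxes cover $\mathbb R^d$.

We now compare the composite scheme with the schemes for the two constraints taken separately.

**Theorem 3.14**

(a) *Let $\dim H\le2$, and assume Conditions 3.1–3.4. If $EP$ and $I(A,R)$ are flat, then both composite schemes are consistent.*

(b) *Let $H=\mathbb R^3$, $F=\rho I$, $f\equiv(\rho,0,0)$ and $p=\gamma\in[\gamma_0,\gamma_1]$, and fix $x_0$ and $\{\alpha_n\}$ as in Condition 3.4. There are a flat set $C$ and a plane $V$ such that both schemes are consistent for $T=P_C$ and for $T=P_V$, whereas for $T=P_VP_C$,*

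$$\limsup_{t\to0^+}\|x_t'-\tilde x'\|_2^2=\limsup_{n\to\infty}\|x_n'-\tilde x'\|_2^2=\int_{\gamma_0}^{\gamma_1}\frac{4(\sqrt{\gamma^2+4}-1)}{(\gamma^2+4)^2}\,d\gamma>0.$$

*Proof* Part (a) follows from Lemma 2.3(c) and Corollary 3.12.

For (b), let $V=\mathbb R^2\times\{0\}$, and let $\Omega$ be the unit disc in $V$ with center $(0,2,0)$. Choose $\{a_j\}$ dense in the unit circle of $\mathbb R^2$. For $\xi\in\mathbb R^2$ and $c\in\mathcal W$, put

$$\ell_j(\xi)=\langle a_j,\xi-(0,2)\rangle-1,\qquad\psi^c(\xi)=\sup_jc_j\ell_j(\xi)^+,\qquad C^c=\operatorname{epi}\psi^c.$$

Take $\Theta$, $\varphi$ and $A$ to be zero, $B=I-P_{C^c}$, $R=N_V$ and $\lambda=\mu=1$. These data are admissible, with $EP=C^c$, $I(A,R)=V$ and $T^c=P_VP_{C^c}$. Moreover,

$$C^c\cap V=\{(\xi,0):\ell_j(\xi)\le0\text{ whenever }c_j>0\}.$$

So (i) of Lemma 3.10 holds with polyhedra $\Omega_N$.

Next, we check that every $C^c$ is flat. Since $c_j\to0$, the affine functions $0,c_1\ell_1,c_2\ell_2,\dots$ form a compact family with maximum $\psi^c$. Hence $\partial\psi^c(\xi)$ is the convex hull of the gradients of those active at $\xi$ [19, Theorem 10.31]. Every normal to $C^c$ at $(\xi,\psi^c(\xi))$ is a multiple of $(g,-1)$ with $g\in\partial\psi^c(\xi)$. Thus Lemma 2.3(b) applies. In particular, the schemes for $P_{C^c}$ alone and for $P_V$ alone are consistent.

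To check (ii), let $c^k\to c$ and $u_k\rightrightarrows u$. Then $\psi^{c^k}\to\psi^c$ uniformly on bounded sets. The epigraphs therefore converge, and their projections converge pointwise [19, Proposition 4.9]. Put

$$v_k=P_{C^{c^k}}u_k,\qquad v=P_{C^c}u,\qquad r_k=u_k-v_k,\qquad r=u-v.$$

We have $(Dv_k,Dr_k)\ge0$ by monotonicity and $(Dv,Dr)=0$ by flatness. By (2.2),

$$(Dv_k-Dv,\,Dr_k-Dr)=(Dv_k,Dr_k)-(Dv,Dr)+o(1)\ge-o(1).$$

It follows that $\|Dv_k-Dv\|_2^2\le\|Du_k-Du\|_2^2+o(1)$. Since $P_V$ is linear with norm $1$, this proves (ii).

Lemma 3.10 now gives $c\in\mathcal W_\infty$ satisfying (3.8), and we take $C=C^c$. Here $\eta=L=\rho$, so by Theorems 3.7 and 3.9 both upper limits equal $\mathcal K/\rho$.

To compute this number, put $\sigma=\sqrt{\gamma^2+4}$ and $e=(\gamma,-2,0)/\sigma$. Then

$$\tilde x=(0,2,0)+e,\qquad \nu=\rho(\sigma-1)e.$$

Since $e'\perp e$ and $\|e'\|^2=4/\sigma^4$, we get $\langle\tilde x',\nu'\rangle=4\rho(\sigma-1)/\sigma^4$. □

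We close with two examples that mark the limits of Theorem 3.7. In both, $\Theta$, $\varphi$, $B$ and $R$ are zero and $\lambda=\mu=1$.

**Example 3.15** *Convergence in $L^2$ cannot be replaced by convergence almost everywhere.* Let $H=\mathbb R$, $G(x,\gamma)=\rho(x-\gamma)$ and

$$Ax=\int_0^x\min\{1,s^2\}\sin^2(1/s)\,ds.$$

Then $\Omega=\{0\}$ and $\tilde x'=0$, while

$$x_t'(\gamma)=\frac{\rho t}{\rho t+(1-\rho t)A'(x_t(\gamma))}.$$

For each $\gamma>0$, the point $x_t(\gamma)$ is positive, is continuous in $t$ and tends to $0$. It therefore passes through $1/(k\pi)$ for all large $k$, and there $x_t'(\gamma)=1$. So $x_t'\to0$ in $L^2$, although $\limsup_{t\to0^+} x_t'(\gamma)=1$ for every $\gamma>0$.

**Example 3.16** *Condition 3.3 cannot be omitted.* Let $H=\mathbb R^2$ and $A(\xi,\zeta)=(0,\zeta/2)$, so that $\Omega$ is the first axis. Let $g$ be the distance to the set $\{2^{-k}(j,1):j\in\mathbb Z,\ k\ge1\}$, and put

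$$G((\xi,\zeta),p)=\rho\bigl(\xi-\tfrac12g(\xi,\zeta)-p,\ \zeta-1\bigr).$$

Condition 3.2 holds with $t_0=1/\rho$ and $\eta=\rho/2$. Since $g=0$ on $\Omega$, we have $\tilde x(p)=(p,0)$ and $\mathcal K=0$.

Writing $Tx_t=(\xi,\zeta)$, we find from (3.2) that

$$\zeta=\frac{\rho t}{1+\rho t},\qquad \xi-\tfrac12g(\xi,\zeta)=p.$$

For the values of $t$ with $\zeta=2^{-k}$, we have $g(\xi,\zeta)=\operatorname{dist}(\xi,2^{-k}\mathbb Z)$. The first coordinate of $x_t'$ is then $2$ or $2/3$ almost everywhere, while that of $\tilde x'$ is $1$.
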